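# Spurious local minima of scenario discretizations in stochastic bilevel structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic bilevel model of Christiansen, Patriksson and Wynter for an elastic structure in unilateral contact, with the expected squared norm of the displacement as objective. They solve it by fixing $N$ scenarios, bounding the bar volumes below by a small number $l$, and following subgradients. We ask how fast $N$ must grow with $1/l$ for this local information to be reliable.

For every small $l$ we construct a plane truss with $O(\log^2(1/l))$ bars, $O(\log(1/l))$ contacts and one uniformly distributed force. Two bars share a given volume, and the other volumes are prescribed. The exact objective is strictly monotone on the design interval. Nevertheless, *every* discretization with at most $l^{-1}\log^{-11}(1/l)$ scenarios has a local minimum in every subinterval of length $l$. For a second such truss, every discretization gives a derivative of the wrong sign at all but a fraction $N\sqrt l\,\log^6(1/l)$ of the designs. Both powers of $l$ are best possible. Monte Carlo sampling matches them, up to logarithms, for all structures whose size, displacements, strain energy and ground structure conditioning are polylogarithmic in $1/l$.

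## 1 Introduction

We study the design of a linear–elastic structure that rests on a rigid foundation and carries a random load. Christiansen, Patriksson and Wynter (2001), cited below as CPW, formulate this as a stochastic bilevel program. They replace the load distribution by finitely many scenarios, impose a very small lower design bound $l$, and apply a subgradient method. In their experiments the objective is the expected squared norm of the displacement. They explicitly leave aside the question of how the distribution should be discretized.

For a single random force, the question looks harmless. Without contact, the squared displacement is quadratic in the force, so a two-point Gauss rule is exact. With contact and bounded displacements, sampling approximates the objective *values* at a rate that does not involve $l$. A subgradient method, however, uses *slopes*.

We show that for slopes no method of discretization improves on Monte Carlo sampling in the worst case, apart from logarithmic factors. Suppressing those factors, there are two thresholds.

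- With fewer than $1/l$ scenarios, the discretized problem can have local minima throughout the design set, although the exact objective has a slope bounded away from zero (Theorem 4.2).
- With far fewer than $1/\sqrt l$ scenarios, a step of the CPW method can increase the exact objective at nearly all designs (Theorem 4.3).

Proposition 2.2 gives the matching upper bounds, for structures whose other parameters are polylogarithmic in $1/l$. In the lower bounds the truss is fixed first. The scenarios and their probabilities may then be chosen with full knowledge of it. Thus the bounds cover Gauss rules, quasi-Monte Carlo points, moment matching and problem-dependent scenario reduction. They are also exponential in the number of contacts.

The examples have one random parameter and one design degree of freedom, all but two of the bar volumes being prescribed. The scenario set is assumed not to change with the design, as in CPW.

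We first recall the deterministic problem and discuss earlier work. Section 2 presents the stochastic model and the upper bounds. Section 3 develops three constructions, which Section 4 assembles into the two examples.

### 1.1 The deterministic problem

The vector of element volumes belongs to
$$\mathcal X:=\{\,x\in\mathbb R^n\mid 1^Tx=V;\ \ \underline x\le x\le\overline x\,\},\qquad l:=\min_i\underline x_i>0 .$$
An element with $\underline x_i=\overline x_i$ has a prescribed volume. The stiffness matrix is $K(x):=\sum_ix_iK_i$, where the $K_i\in\mathbb R^{m\times m}$ are symmetric and positive semi-definite. The conditioning of the ground structure is measured by $1/\mu$, where $\mu>0$ is the least eigenvalue of $\sum_iK_i$. Hence $K(x)\succeq\mu lI$ on $\mathcal X$.

Given a load $F$ and gaps $g\in\mathbb R^r$, the displacement is the unique solution of
$$\underset{y\,:\,Cy\le g}{\text{minimize}}\quad \tfrac12y^TK(x)y-F^Ty. \tag{1}$$
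Each node has at most one contact condition, and the rows of $C$ are linearly independent.

Our trusses have unit Young's modulus, so a bar of volume $x_i$, length $\lambda$ and elongation $e$ stores the energy $\frac12x_ie^2/\lambda^2$. A *roller* is a node that can move only vertically. As is usual in ground structures, bars may cross or overlap without being joined.

We next review related work. Evgrafov, Patriksson and Petersson (2003) study the continuity of optimal designs with respect to the lower bounds and the probability measure, and Evgrafov and Patriksson (2003) study the convergence of discretizations. For stochastic programs with equilibrium constraints, Shapiro and Xu (2008) and Cromvik and Patriksson (2010) also treat the convergence of stationary points. These results give conditions under which approximation succeeds.

Mei, Bai and Montanari (2018) bound the number of samples needed to reproduce the stationary points of a smooth expectation. Jin et al. (2018) study sample averages that have local minima which the expectation lacks. Suh et al. (2022) observe that sampled gradients in stiff contact simulations can miss a steep, narrow ramp. Their mechanism is the one we use in Theorem 4.3. These works concern random samples. We know of no earlier lower bound on the number of scenarios needed to exclude spurious local minima in the CPW model, and in particular of none that holds for all discretizations of a single structure.

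## 2 The stochastic bilevel model

Let $F$ and $g$ depend measurably on a random element $\omega\in\Omega$. Let $y(x,\omega)$ solve (1), and put $f_\omega(x):=\|y(x,\omega)\|^2$. The exact and the discretized problems are to minimize, over $\mathcal X$,
$$\tilde f(x):=E[f_\omega(x)]\qquad\text{and}\qquad \tilde f_N(x):=\sum_{\ell=1}^N\rho_\ell f_{\omega_\ell}(x). \tag{2}$$
A *discretization* is any choice of $\omega_1,\dots,\omega_N\in\Omega$ and of weights $\rho_\ell>0$ with sum one.

Each $f_\omega$ is locally Lipschitz continuous and directionally differentiable (CPW, Proposition 2.9). A feasible direction $h$ at $x$ is an *$\varepsilon$-descent direction* if $|h_i|\le x_i$ for all $i$ and $\tilde f'(x;h)\le-\varepsilon$. A local minimum of $\tilde f_N$ is *$\varepsilon$-spurious* if it has such a direction.

Throughout, $c$ denotes absolute constants, and $\log$ is the natural logarithm.

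### 2.1 Properties of the sampled model

The bounds of this section follow from standard tools. They are the benchmark for our examples.

**ASSUMPTION 2.1** (Bounded response). *For all $x\in\mathcal X$ and $\omega\in\Omega$, the displacement $y=y(x,\omega)$ satisfies $\|y\|\le D$ and $y^TK(x)y\le W$.*

Put
$$G:=2D\sqrt{W/(\mu l)},\qquad \nu:=n\,(r+\log 2m).$$

**PROPOSITION 2.2** (Monte Carlo sampling). *Let Assumption 2.1 hold. Let the $\omega_\ell$ be independent copies of $\omega$, and let $\rho_\ell=1/N$. Then:*

(a) *$E\sup_{\mathcal X}|\tilde f_N-\tilde f|\le cD^2\sqrt{\nu/N}$.*

(b) *The probability that $\tilde f_N$ has an $\varepsilon$-spurious local minimum is at most $c\,(G/\varepsilon)\sqrt{\nu/N}$.*

(c) *If $h$ is an $\varepsilon$-descent direction at $x$, then $\Pr[\tilde f_N'(x;h)\ge0]\le\frac12+4G/(N\varepsilon)$.*

Proof: Let $\Delta(x,x'):=\max_i|x_i-x_i'|/\sqrt{x_ix_i'}$. For a fixed $\omega$, let $y$ and $y+d$ be the displacements at $x$ and $x'$. We add the two variational inequalities for (1) and apply the Cauchy–Schwarz inequality, to get
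$$d^TK(x')d\le\sum_i(x_i-x_i')\,d^TK_iy\le\Delta(x,x')\sqrt{d^TK(x')d}\,\sqrt{y^TK(x)y}.$$
Therefore
$$|f_\omega(x)-f_\omega(x')|\le 2D\|d\|\le G\,\Delta(x,x'). \tag{3}$$
By dominated convergence, $\tilde f'(x;h)=E[f_\omega'(x;h)]$.

We use two known results. First, a family of sets with $k$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree at most $q$, has VC dimension at most $2k\log_2(8eqs)$ (Goldberg and Jerrum, 1995). Second, suppose that a countable class of functions is bounded by $B$ and that its subgraphs have VC dimension at most $v$. Then the expected uniform error of its sample means is at most $cB\sqrt{v/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For each of the $2^r$ possible active sets, Cramer's rule expresses the displacement and the multipliers as rational functions of $(x,F,g)$ of degree $O(m)$. Whether they solve (1) is decided by $r$ sign conditions. So the subgraphs of the functions $\omega\mapsto\tau f_\omega(x)+\tau'f_\omega(x')$, with parameters $(x,x',\tau,\tau')$, are described by $2^{O(r+1)}$ polynomial inequalities of degree $O(m)$. Their VC dimension is thus at most $c\nu$. By continuity, the suprema below may be taken over countable sets.

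The choice $(\tau,\tau')=(1,0)$ gives (a). The choice $\tau=-\tau'=1/\Delta(x,x')$, together with (3), gives
$$E\sup_{x\ne x'}\frac{|(\tilde f_N-\tilde f)(x)-(\tilde f_N-\tilde f)(x')|}{\Delta(x,x')}\le cG\sqrt{\nu/N}.$$
If this supremum is less than $\varepsilon$, then $\tilde f_N'(x;h)<0$ for every $\varepsilon$-descent direction. Markov's inequality now gives (b).

For (c), the variables $f'_{\omega_\ell}(x;h)$ are bounded by $G$ and have mean at most $-\varepsilon$. Let $s^2$ be the variance of their sum. If $s\le N\varepsilon/2$, Chebyshev's inequality bounds the probability by $1/4$. Otherwise the Berry–Esseen theorem, with constant $1$, bounds it by $\frac12+2G/s\le\frac12+4G/(N\varepsilon)$. □

Suppose that $n$, $m$, $r$, $D$, $W$, $1/\mu$ and $1/\varepsilon$ are polylogarithmic in $1/l$. Then polylogarithmically many samples give accurate values. Up to logarithms, $l^{-1/2}$ samples give the right sign of a slope with probability at least $\frac12-o(1)$, and $l^{-1}$ samples remove all $\varepsilon$-spurious minima with high probability. We shall show that the last two orders cannot be lowered.

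## 3 Constructions

We need a contact problem that computes a prescribed piecewise affine function exactly. Its condition number may grow only polynomially with the number of contacts, since the loss of a constant factor per contact would change the power of $l$.

### 3.1 Computing folding maps by contact

A *fold* replaces one coordinate of a vector by its absolute value. A *folding map of gain $\beta$* is $\beta$ times a composition of folds and nonexpansive affine maps between Euclidean spaces.

Since $|\cdot|$ is positively homogeneous, gains multiply under composition. Two folding maps applied to separate blocks of coordinates form a folding map with the larger of the two gains. In both cases the numbers of folds add. The maximum or the minimum of two numbers requires one fold and a bounded gain.

For a power of two $\eta\le1$, the triangular wave
$$T_\eta(s):=\operatorname{dist}(s,2\eta\mathbb Z),\qquad 0\le s\le4,$$
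is obtained by applying $s\mapsto\eta'-|s-\eta'|$ for $\eta'=2,1,\dots,\eta$ in turn, as in Telgarsky (2016). It has gain $1$ and $\log_2(4/\eta)$ folds.

Piecewise affine functions are known to be representable by parametric convex programs (Hempel, Goulart and Lygeros, 2015). The point of the next lemma is the bound on the Hessian. Its weighted complementarity terms resemble the multipliers that Fazlyab et al. (2019) use to certify Lipschitz constants.

**LEMMA 3.1** (Exact simulation). *Let $\psi:\mathbb R^2\to\mathbb R$ be a folding map of gain $1$ with $k$ folds, and let $v_i(\xi)$ be the number to which the $i$th fold is applied on input $\xi$. There is a quadratic polynomial $P$ in $(\xi,\zeta,a,b)\in\mathbb R^2\times\mathbb R\times\mathbb R^k\times\mathbb R^k$ with the following properties.*

(a) *If $a,b\ge0$, then $P\ge0$. Equality holds exactly when $\zeta=\psi(\xi)$, $a_i=\max\{v_i(\xi),0\}$ and $b_i=\max\{-v_i(\xi),0\}$ for all $i$.*

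(b) *The Hessian of $(k+2)\|\xi\|^2+P$ has all its eigenvalues in $[\frac12,\,c(k+1)^2]$.*

Proof: Replace the result of the $i$th fold by an independent variable $u_i$. The input of that fold becomes an affine function $A_i(\xi,u_1,\dots,u_{i-1})$, and the final output becomes an affine function $A_{k+1}(\xi,u)$. Set
$$u_i=a_i+b_i,\qquad d_i=a_i-b_i\quad(i\le k),\qquad d_{k+1}=\zeta .$$
With $\kappa_i:=k+\frac32-i$ and $\Lambda:=4(k+1)^2$, define
$$P:=\sum_{i=1}^k\kappa_i(u_i^2-d_i^2)+\Lambda\sum_{i=1}^{k+1}(d_i-A_i)^2 .$$
Since $u_i^2-d_i^2=4a_ib_i$, part (a) follows by induction on $i$.

Let $\bar A_i$ be the linear part of $A_i$. Run the computation with the independent variables $u_i$ and with all translations deleted. A linear step does not increase the squared norm of the current vector, and the $i$th fold changes it by $u_i^2-\bar A_i^2$. The number $\bar A_s$ is a coordinate of the current vector after $s-1$ folds. Hence
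$$\sum_{i\le s}\bar A_i^2\le\|\xi\|^2+\sum_{i<s}u_i^2,\qquad s=1,\dots,k+1. \tag{4}$$
Summation over $s$ gives
$$\sum_{i=1}^{k+1}(\kappa_i+\tfrac12)\bar A_i^2\le(k+1)\|\xi\|^2+\sum_{i=1}^k(\kappa_i-\tfrac12)u_i^2 .$$
Moreover, with $\alpha:=\kappa_i+\frac12\le k+1$,
$$\alpha\bar A_i^2+\Lambda(d_i-\bar A_i)^2\ge\frac{\alpha\Lambda}{\alpha+\Lambda}d_i^2\ge\Big(\alpha-\frac{\alpha^2}{\Lambda}\Big)d_i^2\ge(\kappa_i+\tfrac14)d_i^2 .$$
By the last two inequalities, the quadratic part of $(k+2)\|\xi\|^2+P$ is at least
$$\|\xi\|^2+\tfrac12\|u\|^2+\tfrac14\|d\|^2\ge\tfrac14\|(\xi,\zeta,a,b)\|^2 .$$
This is the lower bound in (b). The upper bound follows from (4) with $s=k+1$. □

### 3.2 Realization by a plane truss

The synthesis of elastic networks with a prescribed response is due to Camar-Eddine and Seppecher (2003) and, in the plane, to Guevara Vasquez, Milton and Onofrei (2011). We need a quantitative version that also controls the displacements of the auxiliary nodes. It is obtained from the classical funicular polygon.

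**LEMMA 3.2** (Plane realization). *Let $Q\in\mathbb R^{p\times p}$ be symmetric, with $lI\preceq Q\preceq I/(9p^3)$. There is a plane truss with $p$ rollers that has the following properties.*

(a) *It has $O(p^2)$ nodes and bars. The lengths lie in $[1,p+2]$, the volumes lie in $[l,(p+2)^3]$, and $1/\mu$ is bounded by a fixed polynomial in $p$.*

(b) *For given roller displacements $z\in\mathbb R^p$, the least strain energy is $\frac12z^TQz$. It is attained at a unique displacement $y$ of the whole truss, and*
$$\|y\|^2=(p+1)\,z^THz$$
*for a fixed symmetric matrix $H$ with $\|H-I\|\le9p^3\|Q\|$.*

Proof: Place the rollers at $(i,0)$, $i=1,\dots,p$. Join each to a fixed node at $(i,-1)$ by a bar of volume $l$. These bars contribute the matrix $lI$. By the spectral theorem, $Q-lI$ is a sum of $p$ matrices $qq^T$ with $\|q\|^2\le\|Q\|$. We realize each of them by a polygon.

The polygon has nodes at the abscissae $0,\dots,p+1$, and its two end nodes are fixed. Its $i$th bar has slope $\theta_i:=q_i+\dots+q_p$, where $\theta_{p+1}:=0$. A vertical bar joins its $i$th interior node to roller $i$. We have $|\theta_i|\le\sqrt p\,\|q\|$, so the height of the polygon stays within $1/3$ of its initial value. We start the $p$ polygons at the heights $2,\dots,p+1$.

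Let $(X_i,Y_i)$ be the displacements of the nodes of one polygon, and put
$$\chi_i:=X_i-X_{i-1}+\theta_i(Y_i-Y_{i-1})\quad(i\le p+1),\qquad \eta_i:=Y_i-z_i\quad(i\le p).$$
Here $\chi_i$ is the elongation of the $i$th polygon bar times its length, and $\eta_i$ is the elongation of the $i$th vertical bar. Let $\kappa:=p+1+\|q\|^2$. Give a polygon bar of length $\lambda$ the volume $\kappa\lambda^4$, and give a vertical bar of length $\lambda$ the volume $\kappa\lambda^2$. The energy is then $\frac\kappa2(\|\chi\|^2+\|\eta\|^2)$.

For fixed $z$, the map $(X,Y)\mapsto(\chi,\eta)$ is a bijection onto the hyperplane
$$1^T\chi-q^T\eta=q^Tz .$$
The least energy is therefore $\frac12(q^Tz)^2$. It is attained at $\chi_i=q^Tz/\kappa$ and $Y=z-q\,q^Tz/\kappa$. At this point,
$$(1-\|q\|^2)\|z\|^2\le\|Y\|^2\le\|z\|^2,\qquad |X_i|\le\|\chi\|_1+2\|\theta\|_\infty\|Y\|_1\le3p\|q\|\|z\| .$$
Summing over the polygons and adding the rollers proves (b).

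If all volumes are set to one, twice the energy is at least $\|z\|^2+(p+2)^{-2}\sum(\|\chi\|^2+\|\eta\|^2)$, where the sum runs over the polygons. We have $Y=z+\eta$, and the first of the above bounds on $|X_i|$ holds for every displacement. Thus $\|y\|^2$ is at most a fixed polynomial in $p$ times this energy. This bounds $1/\mu$. The rest of (a) is immediate. □

### 3.3 A curve with no negative autocorrelation

Scenarios can cancel an oscillation if some of its translates are negatively correlated. We exclude this by using Heighway's dragon curve (Davis and Knuth, 1970). Part (b) below is the complementarity identity of Golay (1961). For the connection with paper folding, see Mendès France and Tenenbaum (1981). What we add is the small gain in part (c).

Let $J$ be a rotation of the plane by a right angle. Define unit-speed polygonal curves $\Gamma_i:[0,2^i]\to\mathbb R^2$, with end points $B_i:=\Gamma_i(2^i)$, by $\Gamma_0(s):=(s,0)$ and
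$$\Gamma_{i+1}(s):=\begin{cases}\Gamma_i(s),& s\le2^i,\\ B_i+J\big(\Gamma_i(2^{i+1}-s)-B_i\big),& s\ge2^i.\end{cases}$$
We extend $\Gamma_i'$ by zero outside $[0,2^i]$.

**LEMMA 3.3** (The dragon curve). *For every $i\ge0$:*

(a) *$\|\Gamma_i(s)\|\le4\cdot2^{i/2}$ for all $s\in[0,2^i]$.*

(b) *$\int\Gamma_i'(s)^T\Gamma_i'(s+\tau)\,ds=2^i\max\{0,1-|\tau|\}$ for all $\tau\in\mathbb R$.*

(c) *$\Gamma_i$ is the restriction of a folding map with $5i$ folds and gain $\beta_i:=\sqrt{2i+1}$.*

Proof: (a) We have $B_{i+1}=B_i-JB_i$, so $\|B_i\|=2^{i/2}$. The second half of $\Gamma_{i+1}$ is $B_{i+1}+J\Gamma_i(2^{i+1}-s)$. Hence $\max\|\Gamma_{i+1}\|\le2^{(i+1)/2}+\max\|\Gamma_i\|$, and (a) follows.

(b) Let $\sigma_0,\dots,\sigma_{2^i-1}$ be the unit steps of $\Gamma_i$. The integral is affine in $\tau$ between consecutive integers. It therefore suffices to show that $\sum_s\sigma_s^T\sigma_{s+\tau}=0$ for all integers $\tau\ge1$, which is trivial for $i=0$.

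The steps of $\Gamma_{i+1}$ are the $\sigma_s$, followed by the $-J\sigma_s$ in reverse order. By induction, the pairs within either half contribute zero. The remaining pairs contribute
$$-\sum_{s+s'=2^{i+1}-1-\tau}\sigma_s^TJ\sigma_{s'},$$
which vanishes because $J^T=-J$.

(c) For a unit vector $e\in\mathbb R^2$ and $(w,v)\in\mathbb R^2\times\mathbb R$, put
$$\mathcal R_e(w,v):=w-(e^Tw)e+\tfrac12\big(|v+e^Tw|-|v-e^Tw|\big)e .$$
This map has two folds and gain $1$. Indeed, it passes orthogonally to coordinates that include $(v\pm e^Tw)/\sqrt2$, folds these two, and replaces them by their difference divided by $\sqrt2$. If $\|w\|\le|v|$, it returns $w$ when $v\ge0$, and the reflection of $w$ in $e^\perp$ when $v\le0$.

Write $J$ as the reflection in $e^\perp$ followed by the reflection in $\hat e^\perp$. Let $v:=2^i-s$ and $w:=\Gamma_i(2^i-|v|)-B_i$. Unit speed gives $\|w\|\le|v|$, so
$$\Gamma_{i+1}(s)=B_i+\mathcal R_{\hat e}\big(\mathcal R_e(w,v),v\big).$$
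The affine map $s\mapsto(\beta_iv,v,v)$ has gain $(\beta_i^2+2)^{1/2}=\beta_{i+1}$. By induction, $\beta_iv\mapsto w$ has gain $1$ and $5i+1$ folds. Each of the two maps $\mathcal R$ then consumes one of the remaining copies of $v$. This proves (c). □

## 4 Two examples

### 4.1 The common structure

Fix a number $R\ge2$. Let $\Omega=[0,1]$, and let $\omega$ have a density $\pi$ of bounded variation, for example a uniform or a truncated Gaussian density. Let $j$ be the largest integer with $j^{10}4^j\le1/l$, and put
$$M:=2^j,\qquad\delta:=M^{-4}.$$
From now on, $l$ is sufficiently small in terms of $R$ and $\pi$. Then
$$\frac{1}{4\,l\log^{10}(1/l)}\le M^2\le\frac1{l\,j^{10}}. \tag{5}$$
The symbols $O$ and $o$ refer to $l\to0$. They are uniform in the design, in $\omega$ and in the discretization.

A *profile* is a function $\Psi(t,\omega)$ on $[0,1]^2$ with three properties:

- It is the restriction of a folding map with $O(j)$ folds and gain $\beta$, where $1\le\beta=O(\sqrt j)$.
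- It satisfies $|\Psi|\le\delta$ and $|\partial_t\Psi|\le1$.
- For almost every $t$ and every function $\varphi$ of bounded variation,
$$\Big|\int_0^1\varphi(\omega)\,\partial_t\Psi(t,\omega)\,d\omega\Big|\le16M^{-2}\big(\|\varphi\|_\infty+\operatorname{TV}(\varphi)\big). \tag{6}$$

**PROPOSITION 4.1** (The truss of a profile). *For each profile $\Psi$ there is a plane truss with the following properties.*

(a) *It has $O(j^2)$ nodes and bars, and $O(j)$ contacts with zero gaps. Only one force component is random, and it is affine in $\omega$. The design set is given by $x_1+x_2=2R$ and $1\le x_1,x_2\le2R-1$. The other volumes are prescribed, and the least of them is $l$. Assumption 2.1 holds, and $V$, $D$, $W$ and $1/\mu$ are polynomially bounded in $j$.*

(b) *Put $t:=2/(1+x_1)\in[1/R,1]$. Then $f_\omega(x)=(p+1)\phi(t,\omega)$ for an integer $p\ge3$, where*
$$\phi=t^2+R^{-2}+o(1),\qquad \partial_t\phi=2t+2Mw(t,\omega)\,\partial_t\Psi+o(1). \tag{7}$$
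*The function $w$ is $1$-Lipschitz and equals $1/R+o(1)$. For each $\omega$, the second formula holds at all but finitely many $t$.*

(c) *The exact objective $\tilde f$ is strictly decreasing in $x_1$. At every design with $x_1<2R-1$, the vector $(1,-1,0,\dots,0)$ is an $R^{-3}$-descent direction.*

Proof: Represent $\psi:=\Psi/\beta$ by a folding map of gain $1$. A fold whose input has no zero in $[0,1]^2$ may be replaced by a linear isometry. We may thus assume that each $v_i$ has a zero there. Being $1$-Lipschitz, it then satisfies $|v_i|\le\sqrt2$ on the square.

Let $k$ be the number of folds, take $P$ from Lemma 3.1, and introduce the $p:=2k+3$ coordinates
$$z:=\big(\xi_1,\ \xi_2/j,\ 1/R+M\beta\zeta,\ a/j,\ b/j\big).$$
Let $Q$ be the Hessian of $j^{-8}\big((k+2)\|\xi\|^2+P\big)$ with respect to $z$. By Lemma 3.1(b) and (5),
$$Q\succeq\frac{I}{2j^8M^2\beta^2}\succeq lI,\qquad p^3\|Q\|=O(1/j).$$

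Realize $Q$ by Lemma 3.2, and place an obstacle with zero gap beneath each of the last $2k$ rollers. Let bar 1 have unit length and join roller 1 to a fixed node, at an inclination for which its energy is $j^{-8}(k+2)x_1z_1^2$. Let bar 2 be a vertical unit bar that joins an additional, unloaded roller to a fixed node.

Now eliminate the unloaded nodes. Choose the forces on the $p$ rollers so that the potential energy equals, up to an additive constant,
$$j^{-8}\Big((k+2)\big[(1+x_1)\xi_1^2-4\xi_1+\xi_2^2-2\omega\xi_2\big]+P\Big).$$
The forces do not depend on $x$, and only the force on roller 2 depends on $\omega$. The square bracket is least at $\xi=(t,\omega)$. The contact conditions read $a,b\ge0$, and under them the least value of $P$ is zero for every $\xi$. By Lemma 3.1(a), the equilibrium is therefore
$$z=z^0+M\Psi(t,\omega)\,e_3,\qquad z^0:=\big(t,\ \omega/j,\ 1/R,\ a(t,\omega)/j,\ b(t,\omega)/j\big),$$
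where $e_i$ denotes a coordinate vector.

The norm and the Lipschitz constant of $z^0-te_1-e_3/R$ are both $O(j^{-1/2})$. Lemma 3.2 gives $f_\omega=(p+1)\phi$ with $\phi=z^THz$ and $\|H-I\|=O(1/j)$. With $w:=e_3^THz^0$, we obtain
$$\phi=(z^0)^THz^0+2Mw\Psi+H_{33}M^2\Psi^2 .$$
The first term is $t^2+R^{-2}+o(1)$, and its $t$-derivative is $2t+o(1)$. Since $w=1/R+e_3^T(H-I)z^0$, the function $w$ has the stated properties. As $M^2|\Psi|\le M^{-2}$, formula (7) follows. We also obtain $\|y\|^2\le2(p+1)$ and $y^TK(x)y=o(1)$. Together with Lemma 3.2(a), this proves (a) and (b).

Finally, apply (6) with $\varphi=w(t,\cdot)\pi$. For almost every $t$,
$$\frac{d}{dt}E[\phi(t,\omega)]=2t+O(1/M)+o(1)\ge t .$$
Since $dt/dx_1=-t^2/2$, the Lipschitz function $\tilde f$ satisfies $d\tilde f/dx_1\le-(p+1)t^3/2\le-R^{-3}$ almost everywhere. This proves (c). □

### 4.2 A truss with spurious local minima throughout the design set

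The proof below uses a mean-square argument over translates, in the tradition of discrepancy theory (Roth, 1964).

**THEOREM 4.2** (Spurious local minima). *Let $R\ge2$, and let $\omega$ have a density of bounded variation on $[0,1]$. For every sufficiently small $l$ there is a plane truss with the properties (a) and (c) of Proposition 4.1 for which the following holds. For every discretization with*
$$N\le\frac1{l\log^{11}(1/l)},$$
*each interval of length $l$ in $[1,2R-1]$ contains the coordinate $x_1$ of an $R^{-3}$-spurious local minimum of $\tilde f_N$. At some of these minima, $\tilde f$ exceeds $R$ times its optimal value.*

Proof: We first define the profile. Let $L:=M^4=2^{4j}$, and put
$$\gamma(s)=(\gamma_1(s),\gamma_2(s)):=\frac\delta L\,\Gamma_{4j}\Big(\frac L\delta\min\{\delta,\max\{0,s\}\}\Big).$$
This curve has unit speed on $[0,\delta]$ and is stationary elsewhere. By Lemma 3.3, $\|\gamma\|\le4\delta M^{-2}$ and
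$$A(\tau):=\int\gamma'(s)^T\gamma'(s+\tau)\,ds\ge0\quad\text{for all }\tau,\qquad A(0)=\delta. \tag{8}$$
Define
$$\Phi(s):=\gamma_1(s)+\gamma_2(s-2\delta),\qquad\Psi(t,\omega):=\Phi\big(T_{4\delta}(t)-T_\delta(\omega)\big).$$
By Lemma 3.3(c), $\Psi$ has $O(j)$ folds and gain $O(\sqrt j)$. It also satisfies $|\Psi|\le8\delta M^{-2}$ and $|\partial_t\Psi|\le1$.

Fix $t\notin4\delta\mathbb Z$. On each of the $1/\delta$ intervals where $T_\delta(\omega)$ is affine, we have $\partial_t\Psi=\pm\partial_\omega\Psi$ almost everywhere, with a constant sign. Integration by parts on these intervals bounds the left side of (6) by
$$8\delta M^{-2}\big(2\|\varphi\|_\infty/\delta+\operatorname{TV}(\varphi)\big).$$
Thus $\Psi$ is a profile. We take its truss from Proposition 4.1.

Now fix a discretization and an $x_1$-interval of length $l$. The corresponding $t$-interval has length at least $l/(2R^2)>16\delta$. Its interior therefore contains three consecutive intervals $I_1,I_2,I_3$ of the grid $4\delta\mathbb Z$. Choose $t_0\in I_2$, and put
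$$\alpha_\ell:=\rho_\ell\, w(t_0,\omega_\ell)\ge\frac{\rho_\ell}{2R},\qquad s_\ell:=T_\delta(\omega_\ell)\in[0,\delta],\qquad S(t):=\sum_\ell\alpha_\ell\,\partial_t\Psi(t,\omega_\ell).$$
By (7) and the Lipschitz property of $w$, at all but finitely many points of $I_1\cup I_2\cup I_3$,
$$\frac1{p+1}\frac{d\tilde f_N}{dt}=2t+2MS(t)+o(1). \tag{9}$$

The map $T_{4\delta}$ is an isometry of $I_2$ onto $[0,4\delta]$. The functions $\gamma_1'(\cdot-s_\ell)$ are supported in $[0,2\delta]$, and the functions $\gamma_2'(\cdot-s_\ell-2\delta)$ are supported in $[2\delta,4\delta]$. Hence, by (8),
$$\int_{I_2}S^2\,dt=\int_{\mathbb R}\Big\|\sum_\ell\alpha_\ell\gamma'(s-s_\ell)\Big\|^2ds=\sum_{\ell,\ell'}\alpha_\ell\alpha_{\ell'}A(s_\ell-s_{\ell'})\ge\delta\sum_\ell\alpha_\ell^2\ge\frac{\delta}{4R^2N}.$$
Since $S$ is a step function, it is constant on some open subinterval of $I_2$ with $|S|\ge1/(4R\sqrt N)$. By (5), we have $N\le M^2/(36R^2)$. Thus $2M|S|\ge3$ on that subinterval.

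The function $T_{4\delta}$ is even about both end points of $I_2$, so $S$ is odd about them. Therefore $S$ takes the opposite value on the mirror images of the subinterval in $I_1$ and $I_3$. By (9), $d\tilde f_N/dt$ has the sign of $S$ on all three subintervals. These signs alternate, so an interval of strict decrease is followed by an interval of strict increase. Between them lies a local minimum. It is $R^{-3}$-spurious by Proposition 4.1(c).

Finally, by (7), the ratio of $\tilde f$ to its optimal value is $(R^2+1)/2+o(1)>R$ for $x_1\in[1,1+l]$. □

### 4.3 A truss with reversed subgradients

**THEOREM 4.3** (Slopes of the wrong sign). *Under the assumptions of Theorem 4.2, for every sufficiently small $l$ there is a plane truss with the properties (a) and (c) of Proposition 4.1 for which the following holds. For every discretization with $N$ scenarios, $d\tilde f_N/dx_1>0$ on all of $[1,2R-1]$ except a fraction of at most*
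$$N\sqrt l\,\log^6(1/l).$$

Proof: Let $\vartheta:=4R/M$. Let $\Phi$ be the $\delta$-periodic function that equals $\min\{s,\vartheta(\delta-s)\}$ on $[0,\delta]$, and put $\Psi(t,\omega):=\Phi(t+\omega)$. On $[0,2]$ we have $\Phi(s)=\Phi_0(s)+\Phi_0(s+\delta)$, where
$$\Phi_0(s):=\max\big\{0,\ \min\{T_\delta(s+\delta/2)-\delta/2,\ \vartheta\,T_\delta(s+\delta)\}\big\}.$$
So $\Psi$ has $O(j)$ folds and bounded gain. Clearly $|\Psi|\le\delta$ and $|\partial_t\Psi|\le1$. Since $\partial_t\Psi=\partial_\omega\Psi$, one integration by parts gives (6). We take the truss of this profile.

For each $\ell$, we have $\partial_t\Psi(t,\omega_\ell)=-\vartheta$ outside a set of $t\in[0,1]$ of measure at most $\vartheta$. Outside the union of these sets and finitely many points, (7) gives
$$\frac1{p+1}\frac{d\tilde f_N}{dt}=2t-8+o(1)<0,$$
and hence $d\tilde f_N/dx_1>0$. Since $|dx_1/dt|\le2R^2$, the exceptional designs form a fraction of at most $R^2N\vartheta=4R^3N/M$. By (5), this is at most $N\sqrt l\log^6(1/l)$. □

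**REMARK 4.4** (The subgradient method). Along the design interval, the displacements and contact forces are piecewise rational in $x_1$. So, away from finitely many designs, the sets of active and of strongly active contacts are locally constant. There the subgradient formula (13) of CPW gives the derivative of $\tilde f_N$ along $\mathcal X$, for every permitted choice of index sets. At almost every non-exceptional design of Theorem 4.3, a projected subgradient step of any positive length therefore decreases $x_1$ and strictly increases $\tilde f$.

**REMARK 4.5** (Sharpness and scope). By Proposition 4.1(a), both trusses belong to the class discussed after Proposition 2.2, with $\varepsilon=R^{-3}$. Part (b) of that proposition shows that the power $l^{-1}$ in Theorem 4.2 is optimal in this class. Part (c), averaged over the designs, shows the same for the power $l^{-1/2}$ in Theorem 4.3. We have not optimized the logarithms.

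CPW take each lower bound to be strictly smaller than the corresponding upper bound. Our examples can be written in that form with $n=2$. If $K_0$ is the stiffness matrix of the prescribed bars, then
$$K(x)=x_1\big(K_1+K_0/(2R)\big)+x_2\big(K_2+K_0/(2R)\big).$$
We do not prove the lower bounds for a truss in which every bar varies independently.

The spurious minima are shallow. By (7), $\tilde f_N=(1+o(1))\tilde f$ for every discretization, so global minimization of $\tilde f_N$ would succeed, and a method with long steps may pass over them. The theorems limit what can be inferred from subgradients and from local optimality when the scenario set is fixed.
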